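\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ed}{\varepsilon_{\mathrm d}}
\newcommand{\es}{\varepsilon_{\mathrm s}}
\newcommand{\et}{\tilde{\varepsilon}}

\begin{document}
\title{A Short Proof of Support Recovery for Convolutional Sparse Coding with Receptive Field Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Receptive field normalization (RFN) divides a signal by its local energy, so that one threshold can detect both strong and weak atoms. The main theorem of Pereg, Cohen and Vassiliou gives a range of thresholds for which one RFN step finds the exact support of a noisy convolutional sparse code. We give a short proof with the same constants. It needs only one of the three original assumptions, stationarity of the local energy, and imports no restricted isometry or eigenvalue bound. As in the original proof, the coherence is that of the stripe dictionary. The original also identifies it with the coherence of the whole dictionary. We show that the theorem is false under that reading, and prove a corrected range for it. We also show that stationarity cannot be dropped, unless normalization is applied after projection.
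\end{abstract}

\section{Introduction}

Convolutional sparse coding describes a signal as
\begin{equation}
\y=\D\x+\e,
\end{equation}
where the columns (atoms) of $\D$ are shifts of a few short filters, $\x$ is sparse, and $\e$ is noise. The cheapest way to locate the nonzero weights is to threshold $\D^T\y$. This fails when the weights vary widely, because the side lobes of a strong atom can exceed the peak of a weak one.

Pereg, Cohen and Vassiliou \cite{PCV} address this by dividing each sample by the norm of the window around it. Their main result \cite[Theorem 1]{PCV} guarantees exact support recovery in one step, in terms of amplitude ratios between neighboring weights. The only proof we know of is the one in \cite[Appendix A]{PCV}. It rests on three assumptions and on the stripe restricted isometry property, and some of its steps do not hold as written.

Our main contribution is a shorter and complete proof. The idea is to weight each atom by the part of it that a window contains, and then to add squares. Two points in the statement come from \cite[Appendix A]{PCV}: the meaning of the coherence $\mu$, and the stationarity assumption. We show that the theorem is false if $\mu$ is read as the coherence of $\D$, or if stationarity is omitted, and we prove a substitute for each case.

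Section~\ref{s2} reviews earlier work, and Section~\ref{s3} fixes the model. Section~\ref{s4} states the results, Section~\ref{s5} gives examples, and Section~\ref{s6} concludes. The whole proof of the main theorem is Appendix A.

\section{Background and Related Work}\label{s2}

\subsection{Sparse Representations}
For unit-norm atoms $\bd_j$, the mutual coherence is $\mu(\D)=\max_{j\ne t}|\bd_j^T\bd_t|$. The classical analysis of thresholding uses it to bound the scores of active atoms from below, and those of inactive atoms from above \cite{Elad}. Both \cite{PCV} and this paper follow that plan. We also use the familiar expansion of a squared norm into diagonal terms and small cross terms, as in Donoho et al.\ \cite{DET}.

\subsection{Convolutional Sparse Coding}
Papyan, Sulam and Elad \cite{PSE} introduced stripes, stripe dictionaries and the stripe restricted isometry property. They bound the relevant eigenvalues by Gershgorin's theorem. Papyan, Romano and Elad \cite{PRE} analyzed thresholding in this model. Their guarantee depends on the ratio between the smallest and largest weights in the entire signal.

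\subsection{Receptive Field Normalization}
Let $\D_i$ be the stripe dictionary, whose columns are the atoms cut down to the $i$th window, and let $\x_i$ hold their weights, at most $s$ of which are nonzero. The argument in \cite{PCV} uses
\begin{equation*}
\big(1-(s-1)\mu\big)\|\x_i\|_2^2\le\|\D_i\x_i\|_2^2\le\|\x_i\|_2^2 .
\end{equation*}
The left inequality fails because truncated atoms need not have unit norm. The right one can fail for positively correlated atoms. The argument also treats the local energy as constant over inactive atoms, although this is assumed only for active ones. Our proof uses none of these steps.

\section{Problem Formulation}\label{s3}

\subsection*{Signal model}
The dictionary $\D$ performs linear convolution with unit-norm filters of odd length $L$. A \emph{window} is a set of $L$ consecutive sample positions. Each atom $\bd_j$ vanishes outside its own window $I_j$, and every window is some $I_j$. We write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the inner product and Euclidean norm over the samples in a set $I$.

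Let $K=\mathrm{Supp}(\x)\neq\emptyset$ index the \emph{active} atoms. The stripe $\x_j$ consists of the weights $x[t]$ with $I_t\cap I_j\ne\emptyset$, and $s=\max_j\|\x_j\|_0$. The smallest and largest nonzero magnitudes in a vector are denoted by $|\cdot|_{\min}$ and $|\cdot|_{\max}$. The noise obeys $\|\e\|_I\le\ed$ on every window.

The local energy $\sigma_{\mathrm y}[k]$ is the norm of the $L$ samples of $\y$ centered at $k$, with any convention at the two ends of the signal. As throughout the analysis in \cite{PCV}, $\sigma_{\mathrm y}[k]>\tau>0$ for all $k$. Put
\begin{equation*}
\es=\ed/\tau,\qquad \et=\ed/|\x|_{\min}.
\end{equation*}
With $\mathbf W_0=\mathrm{diag}(1/\sigma_{\mathrm y}[k])$ and $\ba_j=\mathbf W_0\bd_j$, one RFN step detects the set
\begin{equation}
K_1=\{j:\ |\ba_j^T\y|\ge\beta_1\}.
\end{equation}
All four algorithms of \cite{PCV} begin with this step. The thresholding estimate $\hat\x$ equals $\D^T\y$ on $K_1$ and is zero elsewhere.

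\textit{Definition 1: Stripe Coherence}\\
Following \cite[Appendix A]{PCV}, $\mu$ is the mutual coherence of the stripe dictionaries. That is, it is the least number such that
\begin{equation}\label{mu}
|\langle\bd_j,\bd_t\rangle_I|\le\mu\,\|\bd_j\|_I\,\|\bd_t\|_I
\end{equation}
for all windows $I$ and all $j\neq t$. Taking $I=I_j$ shows that $\mu(\D)\le\mu$. Equality is asserted in \cite{PCV}, but fails in general. Whenever $(s-1)\mu<1$, we write $\kappa=\sqrt{1-(s-1)\mu}$.

\textbf{A 1} (Stationarity \cite{PCV}) For each $i\in K$, the local energy $\sigma_{\mathrm y}$ is constant on $I_i$.\footnote{The radius $L/2-1$ printed in \cite{PCV} omits the two end samples of $I_i$. The identity $|\ba_i^T\bd_i|=1/\sigma_{\mathrm y}[i]$ deduced from it there involves the whole atom, so we state the assumption on all of $I_i$.}

\section{Theoretical Analysis}\label{s4}

\subsection{The Main Theorem}

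\begin{theorem}[Noisy Support Recovery by RFN \cite{PCV}]\label{t1}
Assume that
\begin{enumerate}
\item \textbf{A 1} holds, $(s-1)\mu<1$ and $\et<\kappa$.
\item For every $i\in K$, the threshold satisfies
\begin{equation}\label{range}
\frac{(1+\mu)|\x_i|_{\min}}{s|\x_i|_{\max}+\ed}-\mu-\es
>\beta_1>\frac{\sqrt s\,\mu}{\kappa-\et}+\es .
\end{equation}
\end{enumerate}
Then $K_1=\mathrm{Supp}(\hat\x)=\mathrm{Supp}(\x)$.
\end{theorem}
\textit{Proof:} see Appendix A.

The range (\ref{range}) is exactly that of \cite[Theorem 1]{PCV}. The two inequalities in the first item only say that the denominator $\kappa-\et$ is positive, which is implicit there. The original also lists a condition on amplitude ratios. That condition is a rearrangement of the inequality between the two ends of (\ref{range}), so we omit it.

The bound for active atoms is that of \cite{PCV}, reduced to the triangle inequality. For inactive atoms, we cut the time axis into intervals of constant energy. The squared interference terms from each interval are bounded in proportion to the share of the tested atom's energy that lies in it. These shares add up to one. The other two assumptions of \cite{PCV}, on atom mismatch and on noise scaling, need not be imposed.

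\subsection{Two Variants}
The computation in \cite{PCV} in effect replaces each score $\ba_j^T\y$ by the correlation coefficient $\bd_j^T\y/\|\y\|_{I_j}$. This amounts to normalizing after projection, an option that is also mentioned there. For this score the proof is shorter still, stationarity is unnecessary, and $\et$ disappears.

\begin{theorem}[Normalization after Projection]\label{t2}
Let $(s-1)\mu<1$, and redefine $\ba_j=\bd_j/\|\y\|_{I_j}$. If (\ref{range}) holds for every $i\in K$ with $\et$ replaced by $0$, then $K_1=K$, whether or not \textbf{A 1} holds.
\end{theorem}
\textit{Proof:} see Appendix B.

Small stripe coherence is a strong requirement. With two or more filters and a long enough signal, two atoms can be cut down to the same single sample, so that $\mu=1$. A guarantee in terms of $\mu(\D)$ is obtained by deleting the square roots in the lower limit of (\ref{range}).

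\begin{theorem}[Support Recovery under Global Coherence]\label{t3}
Let $\mu_0=\mu(\D)$. Assume that
\begin{enumerate}
\item \textbf{A 1} holds and $\et<1-(s-1)\mu_0$.
\item The left inequality of (\ref{range}) holds for every $i\in K$ with $\mu_0$ in place of $\mu$, and
\begin{equation}\label{range0}
\beta_1>\frac{s\mu_0}{1-(s-1)\mu_0-\et}+\es .
\end{equation}
\end{enumerate}
Then $K_1=K$.
\end{theorem}
\textit{Proof:} see Appendix C.

For $s=1$ this is the original range with $\mu(\D)$ as the coherence. For $s=2$ the original range is already false under that reading, as we show next.

\section{Synthetic Examples}\label{s5}
Each example has one filter, $\e=\mathbf 0$ and $\tau=0.4$. A \emph{tiling} has unit weights $L$ samples apart, so that $\y$ is a string of copies of the filter. We extend it periodically at the ends. Then $s=2$ and $\sigma_{\mathrm y}\equiv1$, so $\mathbf W_0$ is the identity and all three assumptions of \cite{PCV} hold exactly.

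\subsection{Global Coherence Does Not Suffice}
Take a tiling by $(10,1,1)/\sqrt{102}$. The autocorrelations at lags $1$ and $2$ are $11/102$ and $10/102$. With $\mu(\D)=11/102$ in place of $\mu$, the range (\ref{range}) is $0.161\ldots<\beta_1<0.446\ldots$. Every inactive atom lies at lag $1$ from one active atom and at lag $2$ from another, so its score is $21/102>0.2$. The admissible threshold $\beta_1=0.2$ therefore detects every atom.

For the normalized filter $(n,1,1)$, the inactive score is $(2n+1)/(n^2+2)$, and the right side of (\ref{range0}) is $(2n+2)/(n^2-n+1)$. Hence (\ref{range0}) is asymptotically sharp for $s=2$.

\subsection{Stationarity Cannot Be Omitted}
Take the filter $(1,1,1,1,1)/\sqrt5$ and $\x=(0,0,1,0,0)^T$, with zero padding. Then $s=1$, $\mu=\sqrt{4/5}$ and $\sigma_{\mathrm y}\ge1/\sqrt5>\tau$, so $\beta_1=0.9$ satisfies (\ref{range}). The nonzero samples of $\mathbf W_0\y$ are $1/\sqrt3,\ 1/2,\ 1/\sqrt5,\ 1/2,\ 1/\sqrt3$. Both neighbors of the active atom are falsely detected, since their score is
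\begin{equation*}
\tfrac1{\sqrt5}+\tfrac15+\tfrac1{\sqrt{15}}=0.905\ldots
\end{equation*}

\subsection{The Hypotheses Can Be Met}
Let $n$ be odd, and consider the filter $(0.1,\ \xi_1/\sqrt n,\dots,\xi_n/\sqrt n,\ 0.1)$ with independent random signs $\xi_k$. Every nonzero truncated atom contains an end sample, so its norm is at least $0.1$. A sum of $N$ independent signs exceeds $u$ in magnitude with probability at most $2e^{-u^2/(2N)}$ \cite{Hoeffding}. The products $\xi_k\xi_{k+l}$ are independent for each lag $l\geq1$. A union bound therefore gives signs for which all partial autocorrelation sums at lags $1,\dots,L-2$ are $O(\sqrt{\log n/n})$.

At lag $L-1$ the only product is $0.01$. If a window contains it, one of the two truncated atoms has norm at least $1/\sqrt2$. Thus $\mu<0.15$ for large $n$. A tiling by the normalized filter then satisfies Theorem~\ref{t1} with $\beta_1=0.3$.

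\section{Conclusions}\label{s6}
The recovery theorem of \cite{PCV} follows from its stationarity assumption and the definition of stripe coherence by a few elementary inequalities. With the coherence of the whole dictionary, the lower threshold limit must be raised. Normalizing after projection removes the need for stationarity. Both hypotheses of Theorem~\ref{t1} are restrictive, and we do not claim that seismic data satisfy them. Attenuating normalization windows are not treated here.

\section*{Appendix A}
\textbf{Proof of Theorem 1}

Each $\ba_j$ vanishes outside $I_j$ and has norm at most $1/\tau$. Hence $|\ba_j^T\e|\le\es$, and it remains to bound $|\ba_j^T\D\x|$.

\emph{Active atoms.} Let $i\in K$ and $R=s|\x_i|_{\max}+\ed$. By \textbf{A 1}, $\ba_i=\bd_i/\|\y\|_{I_i}$. The triangle inequality gives $\|\y\|_{I_i}\le\|\x_i\|_1+\ed\le R$ and $|\bd_i^T\D\x|\ge(1+\mu)|x[i]|-\mu\|\x_i\|_1$. So
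\begin{equation}\label{on}
|\ba_i^T\D\x|\ge\frac{|\bd_i^T\D\x|}{R}\ge\frac{(1+\mu)|\x_i|_{\min}}{R}-\mu .
\end{equation}

\emph{Inactive atoms.} For a window $I$, put $w_t=|x[t]|\,\|\bd_t\|_I$ and $E_I=(\sum_tw_t^2)^{1/2}$. At most $s$ of the $w_t$ are nonzero. By (\ref{mu}) and $2w_tw_u\le w_t^2+w_u^2$,
\begin{equation}\label{energy}
\|\D\x\|_I^2\ge\sum_tw_t^2-\mu\sum_{t\ne u}w_tw_u\ge\kappa^2E_I^2 .
\end{equation}

Cut the time axis into maximal intervals $C$ on which $\sigma_{\mathrm y}$ has a constant value $\sigma_C$. By \textbf{A 1}, the sets $K_C=\{t\in K: I_t\subseteq C\}$ partition $K$. Discard the intervals with $K_C$ empty. For each remaining $C$, let $E_C$ be the largest $E_I$ over windows $I\subseteq C$. The window of an active atom shows that $E_C\ge|\x|_{\min}$. At the maximizing window $I$, (\ref{energy}) gives
\begin{equation}\label{level}
\sigma_C=\|\y\|_I\ge\kappa E_C-\ed\ge(\kappa-\et)E_C .
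\end{equation}

Now let $j\notin K$. Since $C$ has at least $L$ samples, there is a window $I$ with $I_j\cap C\subseteq I\subseteq C$. For $t\in K_C$ we have $\ba_j^T\bd_t=\langle\bd_j,\bd_t\rangle_I/\sigma_C$. By (\ref{mu}) and (\ref{level}),
\begin{equation}\label{off}
\sum_{t\in K_C}\big(x[t]\,\ba_j^T\bd_t\big)^2
\le\frac{\mu^2\|\bd_j\|_I^2E_I^2}{\sigma_C^2}
\le\frac{\mu^2\|\bd_j\|_C^2}{(\kappa-\et)^2}.
\end{equation}
Sum over $C$, using $\sum_C\|\bd_j\|_C^2\le1$. At most $s$ of the terms $x[t]\,\ba_j^T\bd_t$ are nonzero, so the Cauchy--Schwarz inequality gives $|\ba_j^T\D\x|\le\sqrt s\,\mu/(\kappa-\et)$.

By (\ref{range}), $|\ba_j^T\y|$ is above $\beta_1$ on $K$ and below $\beta_1$ off $K$. Thus $K_1=K$. For $i\in K$ we also have $\hat x[i]=\|\y\|_{I_i}\,\ba_i^T\y\ne0$. \qed

\textit{Remark (other amplitude rules).} The proof in \cite{PCV} concerns only the detected set $K_1$. The least squares amplitudes of its Algorithm 1 are nonzero on $K$ as well. Their error $\mathbf f$ solves $\D_K^T\D_K\mathbf f=\D_K^T\e$, where $\D_K$ holds the active atoms. The row of the largest entry of $\mathbf f$ gives $\kappa^2\|\mathbf f\|_\infty\le\ed$. Since $R>\tau$ and the left side of (\ref{range}) is positive,
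$\ed\le\es R<(1+\mu)|\x_i|_{\min}-\mu R\le\kappa^2|x[i]|$.
Hence $\|\mathbf f\|_\infty<|x[i]|$ for all $i\in K$. Algorithms 3 and 4 take a raw data sample as the amplitude, and for them the conclusion is $K_1=K$.

\section*{Appendix B}
\textbf{Proof of Theorem 2}

The noise bound and (\ref{on}) are unchanged, because now $\ba_i=\bd_i/\|\y\|_{I_i}$ by definition. Let $j\notin K$ and $I=I_j$. By (\ref{mu}) and (\ref{energy}), which does not use \textbf{A 1},
\begin{equation*}
|\bd_j^T\D\x|\le\mu\sum_tw_t\le\sqrt s\,\mu E_I\le\frac{\sqrt s\,\mu}{\kappa}\|\D\x\|_I .
\end{equation*}
On $I$, let $\lambda\D\x$ be the orthogonal projection of $\y$ onto the span of $\D\x$. Then $\|\lambda\D\x\|_I\le\|\y\|_I$ and $\|\y-\lambda\D\x\|_I\le\|\e\|_I\le\ed$. Hence $|\bd_j^T\y|\le(\sqrt s\,\mu/\kappa)\|\y\|_I+\ed$. Dividing by $\|\y\|_I>\tau$ gives $|\ba_j^T\y|\le\sqrt s\,\mu/\kappa+\es<\beta_1$. \qed

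\section*{Appendix C}
\textbf{Proof of Theorem 3}

The noise bound is unchanged. The bound (\ref{on}) involves only inner products of whole atoms, so it holds with $\mu_0$. For an interval $C$ as in Appendix A, choose $i\in K_C$ with the largest $|x[i]|$. Every active atom whose window meets $I_i$ belongs to $K_C$. Therefore
\begin{equation*}
\sigma_C\ge|\bd_i^T\y|\ge\big(1-(s-1)\mu_0-\et\big)|x[i]| .
\end{equation*}
For $j\notin K$ and $t\in K_C$, it follows that
\begin{equation*}
|x[t]\,\ba_j^T\bd_t|\le\frac{\mu_0|x[i]|}{\sigma_C}\le\frac{\mu_0}{1-(s-1)\mu_0-\et}.
\end{equation*}
Over all $C$, at most $s$ such terms are nonzero. By (\ref{range0}), $|\ba_j^T\y|<\beta_1$. \qed

\end{document}
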